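\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}

\title{A Simpler Proof of $Q$-Linear Convergence of the Proximal Point
Algorithm for Box Constrained Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a simpler proof is presented for the theorem of Wang, Yu and
Chen that the proximal point (PP) algorithm for box constrained quadratic
programming (BQP) converges $Q$-linearly, with an explicit factor, when its
limit satisfies strict complementarity. The hypotheses and constants are
unchanged. The proof observes that the slack in the asserted contraction
inequality is nonincreasing and tends to zero, so that it is nonnegative. No
auxiliary lemma, eigenvector expansion or infinite series is needed. A variant
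of the argument gives $Q$-linear convergence of the iterates without strict
complementarity. An example shows that a further assertion of the same authors,
that the limit is a local minimizer with probability one, is false.

\medskip\noindent
\textbf{Keywords} box constrained quadratic programming $\cdot$ non-convex
$\cdot$ proximal point algorithm $\cdot$ $Q$-linear convergence

\smallskip\noindent
\textbf{Mathematics Subject Classification} 90C20 $\cdot$ 90C26
\end{abstract}

\section{Introduction}

This paper concerns the box constrained quadratic program
\begin{equation}\label{bqp}
\begin{array}{ll}
\min & q(x)=\frac12x^TQx+r^Tx\\
\mathrm{s.~t.} & l\le x\le u,
\end{array}
\end{equation}
in which the symmetric matrix $Q\in\mathbb{R}^{n\times n}$ is allowed to be
singular or indefinite.

The PP algorithm replaces \eqref{bqp} by a sequence of strictly convex problems.
For positive definite $Q$, its linear convergence goes back to Rockafellar
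\cite{Roc}. For general $Q$, Luo and Tseng \cite{LT} derived $R$-linear
convergence from an error bound; see also \cite{CLY,HTP}. However, an $R$-linear
rate does not say that the error contracts at each step.

Another approach is to show that the active set is identified after finitely
many steps \cite{BM,NSH}, and then to study the iteration on the free variables
\cite{LFP}. In this way Wang, Yu and Chen \cite[Theorem~1]{WYC} proved that,
under strict complementarity, both the errors and the steps of the PP algorithm
eventually contract by an explicit factor. This is their main theorem, and their
accelerated algorithm is based on it. Their proof writes the errors and steps in
terms of powers of an inverse matrix. A separate lemma expands these vectors in
an eigenbasis, rules out the components that do not decay, and estimates the
others. The objective value is then bounded by summing a series.

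In this paper, we first give a simpler proof of that theorem. We keep the
passage to the free variables, which is natural because the factor is defined
through them. We replace what follows by one monotone scalar: if $z^k$ is the
error or the step and $\bar\rho$ is the asserted factor, then
\[
\bar\rho^{\,2}\|z^k\|^2-\|z^{k+1}\|^2
\]
is eventually nonincreasing, and its limit is zero. Its nonnegativity is exactly
the asserted contraction. The monotonicity comes from the fact that
$(S-aI)(S-bI)$ is positive semidefinite if the symmetric matrix $S$ has no
eigenvalue strictly between $a$ and $b$. This classical device underlies the
eigenvalue bounds of Temple \cite{Tem} and Kato \cite{Kat}; for the related
monotonicity of Temple quotients, see \cite{JM}.

Moreover, the device does not need a fixed eigenbasis, so it can be used while
the active set is changing. Together with an inequality for nonlinear inverse
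iteration found in Hynd and Lindgren \cite{HL}, it gives $Q$-linear convergence
of the iterates without strict complementarity. We have not found this result in
the literature. We also disprove the assertion \cite[Theorem~3]{WYC} that a
random initial point leads to a local minimizer with probability one.

The rest of the paper is arranged as follows. Section~2 recalls the optimality
conditions. Section~3.1 contains the entire proof of the main theorem.
Sections~3.2 and~3.3 contain the two supplementary results, which that proof
does not use. Section~4 concludes.

\section{Optimality conditions}

Write $\Omega=\{x: l\le x\le u\}$. Infinite bounds are allowed, and we take
$l_j<u_j$, since fixed variables can be eliminated. The projection $P$ onto
$\Omega$ clips the $j$-th coordinate to $[l_j,u_j]$. The free set at $x$ is
$\A_m(x)=\{j: l_j<x_j<u_j\}$. Norms are Euclidean, and index sets used as
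subscripts select subvectors and submatrices.

Fix $\gamma>0$, and for $\bar x\in\Omega$ put
\[
F=\A_m(\bar x),\qquad \bar y=\bar x-\gamma^{-1}\nabla q(\bar x).
\]
Then $\bar x$ is a Karush--Kuhn--Tucker (KKT) point of \eqref{bqp} if and only
if $\bar x=P(\bar y)$, and in that case $\nabla q(\bar x)_F=0$. Strict
complementarity requires in addition that $\nabla q(\bar x)_j\ne0$ for
$j\notin F$. Thus it gives
\begin{equation}\label{sc}
\bar y_j\in(l_j,u_j)\quad(j\in F),\qquad
\bar y_j\notin[l_j,u_j]\quad(j\notin F).
\end{equation}

\section{Proximal point algorithm and convergence}

Let $\gamma>0$ be such that $H=I+\gamma^{-1}Q$ is positive definite. This covers
the setting of \cite{WYC}, where $\lambda_{\min}(Q)\le0$ and
$\gamma=\delta-\lambda_{\min}(Q)$ with $\delta>0$. The PP iteration is
\begin{equation}\label{pp}
x^{k+1}=\arg\min\Big\{q(x)+\frac\gamma2\|x-x^k\|^2 : x\in\Omega\Big\},
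\end{equation}
and the optimality condition of this subproblem is
\begin{equation}\label{proj}
x^{k+1}=P(y^k),\qquad y^k=x^k-\gamma^{-1}\nabla q(x^{k+1}).
\end{equation}
In particular, if $x^k\to\bar x$, then $y^k\to\bar y$ and $\bar x$ is a KKT
point.

\subsection{$Q$-linear convergence}

\begin{theorem}[Wang, Yu and Chen \cite{WYC}]\label{main}
Suppose that the iterates \eqref{pp} converge to a point $\bar x$ satisfying
strict complementarity. Let $\bar\rho=\gamma/(\gamma+\mu)$, where $\mu$ is the
smallest positive eigenvalue of $Q_{FF}$. Then there is $N>0$ such that, for
every $k\ge N$,
\begin{enumerate}
\item[\rm(i)] $\|x^{k+1}-x^{k+2}\|\le\bar\rho\,\|x^k-x^{k+1}\|$ and
$\|x^{k+1}-\bar x\|\le\bar\rho\,\|x^k-\bar x\|$;
\item[\rm(ii)] $\displaystyle q(x^k)-q(\bar x)\le
\frac{\|Q_{FF}\|\,\bar\rho^{\,2(k-N)}}{2(1-\bar\rho)^2}\,\|x^N-x^{N+1}\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
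Put $e^k=x^k-\bar x$ and $B=H_{FF}$. Since $y^k\to\bar y$, \eqref{sc} and
\eqref{proj} give an $N$ such that, for $k\ge N$, the vector $e^k$ vanishes
outside $F$ and $x^{k+1}_F=y^k_F$. As $\nabla q(\bar x)_F=0$, the last equation
reads $e^k_F=Be^{k+1}_F$.

Take either $z^k=e^k_F$ or $z^k=e^k_F-e^{k+1}_F$, so that $z^k=Bz^{k+1}$, and
put $t_k=\bar\rho^{\,2}\|z^k\|^2-\|z^{k+1}\|^2$. By the definition of
$\bar\rho$, each eigenvalue $\beta$ of $B$ satisfies $0<\beta\le1$ or
$\bar\rho\beta\ge1$. Hence, for $k\ge N$,
\begin{equation}\label{key}
t_k-t_{k+1}=(z^{k+2})^T(B^2-I)(\bar\rho^{\,2}B^2-I)\,z^{k+2}\ge0 .
\end{equation}
Since $t_k\to0$, it follows that $t_k\ge0$, which is (i).

Finally, (i) gives
\[
q(x^k)-q(\bar x)=\tfrac12(e^k_F)^TQ_{FF}\,e^k_F
\le\tfrac12\|Q_{FF}\|\,\bar\rho^{\,2(k-N)}\|e^N\|^2
\]
and $(1-\bar\rho)\|e^N\|\le\|e^N\|-\|e^{N+1}\|\le\|x^N-x^{N+1}\|$. Together
these yield (ii).
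\end{proof}

If $F$ is empty or $Q_{FF}$ has no positive eigenvalue, the factor is left
undefined in \cite{WYC}. The same proof then works with $\bar\rho=0$ and shows
that $\bar x$ is reached in finitely many steps.

\subsection{Convergence without strict complementarity}

Next, we drop strict complementarity, and we assume only that the iterates have
an accumulation point, which is automatic if $\Omega$ is bounded. The first
assertion below also shows, without any error bound, that $\bar x$ need only be
an accumulation point in Theorem~\ref{main}. Under strict complementarity, that
assertion was proved in an earlier version of \cite{WYC}, also by showing that
the distance to $\bar x$ does not increase \cite[Theorem~3.6]{WYC0}.

\begin{theorem}\label{deg}
Let $\bar x$ be an accumulation point of the iterates \eqref{pp}, and let
$Z=\{j:\nabla q(\bar x)_j=0\}$. Then $x^k\to\bar x$, $\bar x$ is a KKT point,
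and
\[
\|x^{k+1}-\bar x\|\le\rho\,\|x^k-\bar x\|\quad\text{for all large }k.
\]
Here $\rho=\gamma/(\gamma+\nu)$, where $\nu$ is the smallest positive eigenvalue
of any of the matrices $Q_{JJ}$ with $F\subseteq J\subseteq Z$, and $\rho=0$ if
there is no such eigenvalue.
\end{theorem}

\begin{proof}
For $k\ge1$, \eqref{pp} gives $q(x^{k+1})+\frac\gamma2\|x^{k+1}-x^k\|^2\le
q(x^k)$. So $q(x^k)\downarrow q(\bar x)$ and $x^{k+1}-x^k\to0$. Passing to the
limit along a subsequence in \eqref{proj}, we get $\bar x=P(\bar y)$. Therefore
$F=\{j:l_j<\bar y_j<u_j\}$ and $Z=\{j:l_j\le\bar y_j\le u_j\}$. Put
\[
e^k=x^k-\bar x,\qquad a_k=\|e^k\|^2,\qquad b_k=(e^k)^Te^{k+1}.
\]

Since the steps tend to zero, there are $\varepsilon>0$ and $k_0$ such that, if
$k\ge k_0$ and $\|e^k\|\le\varepsilon$, then every strict inequality between
$\bar y_j$ and $l_j$ or $u_j$ also holds for $y^k_j$. For such $k$, by
\eqref{proj}, the set $J=\A_m(x^{k+1})$ satisfies $F\subseteq J\subseteq Z$, the
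vector $e^{k+1}$ vanishes outside $J$, and $e^k_J=H_{JJ}\,e^{k+1}_J$. Hence
\begin{equation}\label{b}
b_k=(e^{k+1})^THe^{k+1}
=a_{k+1}+\tfrac2\gamma\big(q(x^{k+1})-q(\bar x)\big)\ge a_{k+1},
\end{equation}
and the Cauchy--Schwarz inequality gives $\|e^{k+1}\|\le\|e^k\|$. By induction,
all of this holds for every $k$ from some index $N$ on. As $\bar x$ is an
accumulation point, $\|e^k\|\downarrow0$.

For the rate, let $k\ge N$. We may assume that no $e^k$ is zero. Put
$w_k=a_{k+1}-\rho b_k$. Each eigenvalue $\beta$ of $H_{JJ}$ satisfies
$\beta\le1$ or $\rho\beta\ge1$, so
\[
0\le(e^{k+1}_J)^T(H_{JJ}-I)(\rho H_{JJ}-I)\,e^{k+1}_J
=\rho\|e^k_J\|^2-(1+\rho)b_k+a_{k+1}.
\]
Since $\|e^k_J\|^2\le a_k$, this implies
\begin{equation}\label{gap}
w_k\ge b_k-\rho a_k.
\end{equation}

Now let $s=a_{k+1}/b_k$. By \eqref{b} and the Cauchy--Schwarz inequality,
$\|e^{k+1}\|/\|e^k\|\le s\le1$. At a point $\bar x+e$ with $e$ vanishing outside
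$Z$, the objective of the subproblem for $x^{k+2}$ equals a constant plus
$\frac\gamma2(e^THe-2e^Te^{k+1})$. Compare the minimizer $e=e^{k+2}$ with the
feasible choice $e=se^{k+1}$. By \eqref{b}, this gives
$-b_{k+1}\le s^2b_k-2sa_{k+1}$, that is,
\begin{equation}\label{cmp}
b_{k+1}\ge sa_{k+1}.
\end{equation}
(This is the analogue of inequality (3.6) in \cite{HL}.) From \eqref{gap} and
\eqref{cmp},
\[
w_{k+1}\ge b_{k+1}-\rho a_{k+1}\ge sa_{k+1}-\rho sb_k=sw_k.
\]
So if some $w_k$ were positive, then $w_k/\|e^k\|$ would be positive and
nondecreasing from that index on. This is impossible, because
$w_k/\|e^k\|\le a_{k+1}/\|e^k\|\le\|e^k\|\to0$. Thus
$\|e^{k+1}\|^2\le\rho b_k\le\rho\|e^k\|\|e^{k+1}\|$ for all $k\ge N$.
\end{proof}

Under strict complementarity, $Z=F$ and $\rho=\bar\rho$. In general the sets
$J\ne F$ cannot be omitted. For $q(x)=x^2/2$ on $[0,1]$ and $x^0=1$, we have
$F=\varnothing$ and $Z=\{1\}$, and the error contracts by exactly
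$\rho=\gamma/(\gamma+1)$. Theorem~\ref{deg} makes no claim about the ratio of
consecutive step lengths.

\subsection{Random initial points}

Theorem~3 of \cite{WYC} asserts that $Q_{FF}$ is positive semidefinite, and
$\bar x$ is a local minimizer, with probability one. Its hypotheses are that
$x^0$ is random, that $\A_m(x^k)\cap\A_m(x^{k-1})\ne\varnothing$ for all
$k\ge1$, and that strict complementarity holds at $\bar x$. However, the
constraints can send an open set of initial points into the stable set of a
saddle point. Nouiehed, Lee and Razaviyayn \cite{NLR} observed this for the
projected gradient method. The following example shows that it also occurs under
the hypotheses above.

\begin{example}
Let $R>12$, $\Omega=[-1,1]^2\times[-R,R]$, $\gamma=2$ and
\[
q(x)=x_1x_2+(x_1+x_2)x_3+\tfrac32x_3^2 .
\]
The eigenvalues of $Q$ are $-1$ and $2\pm\sqrt3$, so $\gamma$ is admissible. Let
$x^0$ be uniformly distributed in the interior of $\Omega$. The coordinate
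$x_3^{k+1}$ is obtained by clipping $(2x_3^k-x_1^{k+1}-x_2^{k+1})/5$, whose
modulus is at most $(2R+2)/5<R$. Hence $3\in\A_m(x^k)$ for all $k$.

Suppose $x_3^0\ge12$, and put $\tau=(2x_3^0+2)/5\in(5,R)$. At $(-1,-1,\tau)$,
the objective of the first subproblem has gradient
$(\tau-3-2x_1^0,\ \tau-3-2x_2^0,\ 0)$. The first two entries are positive, so
$x^1=(-1,-1,\tau)$. The problem is symmetric in $x_1$ and $x_2$, and each
subproblem has a unique solution, so $x_1^k=x_2^k$ for all $k\ge1$. By
Theorem~\ref{deg}, the iterates converge to a KKT point $\bar x=(a,a,c)$. Since
$0\in\Omega$,
\[
0\ge\nabla q(\bar x)^T\bar x=2(a+c)^2+c^2,
\]
and so $\bar x=0$. The case $x_3^0\le-12$ follows on replacing $x$ by $-x$.

The origin is an interior point, so strict complementarity holds there. It is
not a local minimizer, because $q(a,-a,0)=-a^2$. Nevertheless, it is the limit
with probability at least $1-12/R$.
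\end{example}

\section{Conclusion}

The $Q$-linear convergence theorem of Wang, Yu and Chen follows, with its
original constants, from the single monotonicity relation \eqref{key}. The same
use of the spectral gap shows that the iterates converge $Q$-linearly without
strict complementarity, with a factor given by principal submatrices of $Q$. The
limit is a KKT point, but it can be a saddle point with probability arbitrarily
close to one.

\end{document}
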